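# A Complexity Classification of Ground Nondisjunctive Programs with Intensional Functions Modulo Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

In Answer Set Programming Modulo Theories (ASPMT), a rule may assert a constraint such as $a+b=10$ without assigning a value to either function. Such non-plain heads are outside the scope of completion, by which ASPMT is reduced to Satisfiability Modulo Theories (SMT). We study ground nondisjunctive programs whose intensional functions are object constants. We classify every finite choice of arithmetic constraints for heads and positive bodies that includes value assignments and, in heads, addition (for nonlinear arithmetic, also multiplication by a parameter). If the choice satisfies a decidable geometric condition, which we call tameness, then stable models have a fixpoint characterization, and every program, tight or not, translates into quantifier-free SMT in polynomial time. Otherwise, the existence of a stable model is $\Sigma_2^P$-hard, even for tight programs.

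For linear real arithmetic, the problem is always NP-complete or $\Sigma_2^P$-complete. For linear integer arithmetic, it is always NP-complete, $\Sigma_2^P$-complete or NEXP-complete. In particular, programs with integer inequalities in heads and bodies have no polynomial-time reduction to quantifier-free linear SMT, and this holds without any complexity assumption. Over the reals, convex constraints in heads together with polynomial equations in bodies are tame.

## 1 Introduction

Nondisjunctive answer set programs can be computed with SAT technology because the stability of a model is easy to verify: every true atom must have a derivation. The functional stable model semantics of Bartholomew and Lee [2019] extends stability from predicates to functions. It is the basis of ASPMT, a formalism designed to stand to SMT as answer set programming stands to SAT. In this semantics, the values of intensional functions are justified when no other values satisfy the reduct.

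One consequence is that several constraints can justify a value jointly. Consider two tanks that hold ten units of water between them. An open valve equalizes their levels, and the valve opens when the left level is five:

$$
\begin{array}{l}
\mathit{Left}+\mathit{Right}=10,\\
\mathit{Left}=\mathit{Right}\ \leftarrow\ \mathit{Open},\\
\mathit{Open}\ \leftarrow\ \mathit{Left}=5.
\end{array}\tag{1}
$$

This program has no stable model, since the only argument for particular levels is circular. If we add the capacities $\mathit{Left}\le 5$ and $\mathit{Right}\le 5$, both levels are forced to be five and the valve opens. Yet no rule assigns a value to either level.

The first two heads in (1) are not *plain*: they do not equate one intensional function with a term free of intensional functions. Bartholomew and Lee [2019, Section 6.2] show that non-plain atoms cannot in general be removed by a strongly equivalent transformation. Their reduction to SMT, implemented in [Bartholomew and Lee, 2014], requires a tight program in Clark normal form, and they leave computation beyond tight programs as future work. This raises the question of how far the analogy with SAT extends. Which constraints on intensional functions can be reduced efficiently to SMT, if any translation and any auxiliary constants are allowed?

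We answer this question for ground nondisjunctive programs with intensional object constants. We fix one finite set of constraints for heads and another for positive bodies. We require only value assignments and the means to write linear equations in heads. Negated parts of bodies are unrestricted.

For the choices that we call *tame*, stability can be verified by a derivation that shrinks a vector space of possible changes to the values. This derivation can be encoded in SMT. For every other choice, deciding whether a stable model exists is $\Sigma_2^P$-hard. Over the integers, a second criterion separates the $\Sigma_2^P$-complete cases from the NEXP-complete ones. Figure 1 shows the outcome for the most familiar constraints.

| Heads | Positive bodies | Linear real arithmetic | Linear integer arithmetic |
|---|---|---|---|
| $=$ | $=$ | NP | NP |
| $=,\le$ | $=$ | NP | $\Sigma_2^P$ |
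| $=$ | $=,\le$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| $=,\le$ | $=,\le$ | $\Sigma_2^P$ | NEXP |

*Figure 1: Existence of a stable model for ground nondisjunctive programs with linear constraints. Each entry is a completeness result.*

The translation does not need tightness, and the lower bounds hold for tight programs. Thus, once non-plain atoms are present, tightness no longer marks the boundary of reducibility to SMT.

Section 2 recalls the semantics, and Section 3 defines tameness. Section 4 gives the fixpoint characterization and the translation. Section 5 classifies the remaining cases, and Section 6 discusses related work. The proofs are in Appendix A.

## 2 Review: Functional Stable Models of Ground Programs

We consider three background theories, with numerals written in binary:

- **LIA:** the integers with addition, order and congruences modulo numerals;
- **LRA:** the rationals with addition and order, which satisfy the same sentences as the reals with addition and order;
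- **NRA:** the reals with addition, multiplication and order.

By $K$ we denote the universe. The field $\mathbb F$ is $\mathbb Q$ for LIA and LRA, and $\mathbb R$ for NRA. Quantifier-free satisfiability is NP-complete for LIA and LRA. For NRA it defines the class $\exists\mathbb R$.

A program may use intensional object constants, intensional propositional constants, and non-intensional object constants, which we call *parameters*. A *template* is a quantifier-free background formula $R(\mathbf x;\mathbf y)$, treated as a predicate of the background signature. A *theory atom* is an expression $R(\mathbf c;\mathbf d)$, where $\mathbf c$ is a tuple of intensional object constants and $\mathbf d$ is a tuple of parameters. Repetitions are allowed.

A *program* is a finite set of rules

$$A\ \leftarrow\ A_1\wedge\dots\wedge A_m\wedge\neg G. \tag{2}$$

Each $A_i$ is a propositional constant or a theory atom. The head $A$ is one of these or $\bot$. The formula $G$ is any variable-free formula, and $\neg G$ may be omitted.

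For programs, the definition of Bartholomew and Lee [2019] takes the following form. Let $I$ be a model of $\Pi$. The *reduct* $\Pi^I$ contains $A\leftarrow A_1\wedge\dots\wedge A_m$ for each rule (2) whose body is true in $I$. A *witness* for $I$ is an interpretation $J\ne I$ such that

- $J$ agrees with $I$ on the parameters,
- every propositional constant true in $J$ is true in $I$, and
- $J$ satisfies $\Pi^I$.

The model $I$ is *stable* if it has no witness. We call the vector $\mathbf c^J-\mathbf c^I$, taken over all intensional object constants, the *displacement* of $J$.

The *dependency graph* has an edge from each intensional constant in the head of a rule (2) to each intensional constant in $A_1,\dots,A_m$. A program is *tight* if this graph is acyclic.

## 3 Tame Languages

### 3.1 Languages

A *language* is a pair $L=(\mathcal H,\mathcal B)$ of finite sets of templates such that

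- both sets contain $x=y$, where $y$ is a parameter position;
- $\mathcal H$ contains $x_1+x_2=x_3$;
- in the case of NRA, $\mathcal H$ also contains $x_1=y\times x_2$.

An *$L$-program* is a program whose theory atoms use $\mathcal H$ in heads and $\mathcal B$ in positive bodies. By $\mathrm{Stable}(L)$ we denote the problem of deciding whether an $L$-program has a stable model.

**Remark 1.** Finitely many templates suffice for linear constraints of arbitrary length. A numeral can be replaced by a parameter whose value is fixed by a constraint. A subterm can be named by a new intensional constant defined by facts, using repeated doubling for coefficients. The value of the new constant is determined both in a model and in a witness, so stability is unaffected.

Parameters also replace variables that are bound by body atoms. For instance, $c_1=x^2\leftarrow c_0=x$ can be written as $c_1=d_1\leftarrow c_0=d_0$, together with the constraint $\bot\leftarrow\neg(d_0=c_0\wedge d_1=d_0^2)$.

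### 3.2 Definition of Tameness

A *head set* is a set $\{\mathbf x : R(\mathbf x;d)\}$, where $R\in\mathcal H$ and $d$ is a tuple of elements of $K$. *Body sets* are obtained from $\mathcal B$ in the same way.

We examine these sets at a *scale* $\tau$. LRA and NRA have two scales, $0$ and $\infty$. The phrase "for $t$ near $\tau$" means for all sufficiently small positive $t$, or for all sufficiently large $t$, respectively. LIA has only the scale $\infty$, and there the phrase means for $t=n!$ with $n$ sufficiently large.

For $S\subseteq K^k$ and $a\in S$, the *cone* of $S$ at $a$ is

$$C_\tau(S,a)=\{v\in\mathbb F^k : a+tv\in S\text{ for $t$ near }\tau\}.$$

Following Bodirsky *et al.* [2012], a set is *essentially convex* if it contains all but finitely many points of the segment between any two of its points.

**Definition 1.** A language is *tame at $\tau$* if the following conditions hold.

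- **(T1)** For every head set $S$ and $a\in S$, we have $S-a\subseteq C_\tau(S,a)$.
- **(T2)** For every head set $S$ and $a\in S$, the cone $C_\tau(S,a)$ is essentially convex.
- **(T3)** For every body set $S\subseteq K^k$ and $a,v\in K^k$, if $a+tv\in S$ for $t$ near $\tau$, then $a+tv\in S$ for all $t\in K$.

It is *tame* if it is tame at some scale.

**Example 1.** In each theory, a language consisting of linear equations is tame at $\infty$.

In LRA and NRA, a language is tame at $0$ whenever each head set is convex or open and each body set is defined by polynomial equations. Indeed, a convex set has convex cones, and the cones of an open set are the whole space. A polynomial that vanishes on an interval of a line vanishes on the line.

**Example 2.** The body template $x\le y$ violates (T3) at every scale. In LIA, the head template $x\le y$ violates (T1). In NRA, the head template $x_1\times x_1=x_2$ violates (T1) at both scales.

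## 4 Reducing Tame Programs to SMT

### 4.1 Fixpoint Characterization

Let $L$ be tame at $\tau$, let $I$ be a model of an $L$-program $\Pi$, and let $a\in K^n$ list the values of the intensional object constants in $I$. With the parameters fixed as in $I$, each theory atom $A$ of $\Pi^I$ defines a set $S_A\subseteq K^n$ containing $a$. We write $C_A$ for $C_\tau(S_A,a)$.

A *state* is a pair $(Y,V)$, where $Y$ is a set of propositional constants true in $I$ and $V$ is a subspace of $\mathbb F^n$. The set $Y$ records what has been derived, and $V$ contains the displacements not yet excluded. The state is *final* if $Y$ contains all propositional constants true in $I$ and $V=\{0\}$.

A rule of $\Pi^I$ is *applicable* if the propositional constants in its body belong to $Y$, and $V\subseteq C_A$ for every theory atom $A$ in its body. A *step* adds the propositional heads of the applicable rules to $Y$ and replaces $V$ by

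$$\operatorname{span}\Big(V\cap\bigcap_A \overline{C_A\cap V}\Big). \tag{3}$$

Here $A$ ranges over the theory atoms that are heads of applicable rules, and the bar denotes topological closure.

**Theorem 1.** *Let $L$ be a tame language. A model of an $L$-program is stable iff repeated steps lead from $(\emptyset,\mathbb F^n)$ to the final state.*

When $n=0$, this is the usual computation of the least model of the reduct.

**Example 3.** Consider program (1) in LRA at scale $0$, and the model in which both levels are five and $\mathit{Open}$ is true. The first step gives $V=\{v: v_1+v_2=0\}$. Neither of the last two rules is applicable, so the model is not stable.

The capacities add the cones $v_1\le0$ and $v_2\le0$. The first step then gives $V=\{0\}$, and the second derives $\mathit{Open}$.

### 4.2 Translation into SMT

**Theorem 2.** *Let $L$ be a tame language over LIA, LRA or NRA. Every $L$-program $\Pi$ can be translated in polynomial time into a quantifier-free formula of the same theory, with auxiliary constants, whose models restricted to the signature of $\Pi$ are exactly the stable models of $\Pi$.*

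By Example 1, the theorem covers recursive programs over the reals with linear inequalities in heads and linear equations in positive bodies. It also covers any fixed finite collection of convex semialgebraic constraints in heads, with polynomial equations in positive bodies.

## 5 Languages That Are Not Tame

### 5.1 Hardness

**Example 4.** The program

$$w\leftarrow c\le 0,\qquad w\leftarrow c\ge0,\qquad c=0\leftarrow w$$

has a stable model in which $c=0$ and $w$ is true. Neither inequality can be derived before $w$, but every witness would have to satisfy one of them. So a nondisjunctive program can reason by cases.

Every failure of tameness has a comparable cost.

**Theorem 3.** *If a language $L$ over LIA, LRA or NRA is not tame, then $\mathrm{Stable}(L)$ is $\Sigma_2^P$-hard, even for tight programs.*

**Corollary 1.** *For a language $L$ over LRA, $\mathrm{Stable}(L)$ is NP-complete if $L$ is tame, and $\Sigma_2^P$-complete otherwise. Over NRA, it is $\exists\mathbb R$-complete if $L$ is tame, and $\Sigma_2^P$-hard otherwise.*

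Consequently, Theorem 2 extends to no other language over LIA or LRA unless $\mathrm{NP}=\mathrm{coNP}$. It extends to no other language over NRA unless $\Sigma_2^P\subseteq\exists\mathbb R$.

### 5.2 A Trichotomy for the Integers

Over the integers, the complexity also depends on whether a model can force a witness to reproduce an arbitrarily large number.

Write $e=(a,d)$ for a tuple of arguments of a template. The *move relations* of $L$ are the sets

$$
\begin{array}{ll}
\{(e,v): R(a;d)\wedge R(a+v;d)\} & (R\in\mathcal H),\\
\{(e,v): R(a;d)\wedge \neg R(a+v;d)\} & (R\in\mathcal B).
\end{array}
$$

They describe the two ways in which a displacement can satisfy a rule of the reduct: by keeping its head true or by making a body atom false. Below, "for $m\gg n\gg0$" means for all sufficiently large $n$ and all $m$ sufficiently large depending on $n$.

**Definition 2.** A language over LIA is *coarse* if at least one of the following holds.

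- **(C1)** There is $\rho\in\mathbb N$ such that every move relation containing $(e,v)$ contains $(e,(\rho+n!)v)$ for all large $n$.
- **(C2)** Every move relation that contains $(e+n!\varepsilon,\ v+n!r)$ for all large $n$ contains $(e+m!\varepsilon,\ v+n!r)$ for $m\gg n\gg 0$.
- **(C3)** The statement of (C2) holds with $n\gg m\gg0$ instead.

Here $e,\varepsilon,v,r$ range over integer vectors.

Conditions (T1) and (T3) together imply (C1) with $\rho=0$. So every tame language is coarse.

**Theorem 4.** *For every language $L$ over LIA, $\mathrm{Stable}(L)$ is*

- *(a) NP-complete if $L$ is tame;*
- *(b) $\Sigma_2^P$-complete if $L$ is coarse but not tame;*
- *(c) NEXP-complete if $L$ is not coarse.*

*The lower bounds hold for tight programs.*

**Example 2 Continued.** The move relations of linear equations satisfy all three conditions. For the template $x\le y$, put $b=d-a\ge0$. As a head, it has the move relation $v\le b$, which satisfies (C2) and violates (C1) and (C3). As a body, it has the move relation $v>b$, which satisfies (C3) and violates (C2). This gives the last column of Figure 1.

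**Corollary 2.** *The existence of a stable model for tight ground nondisjunctive programs with linear integer equations and inequalities in heads and bodies has no polynomial-time many-one reduction to quantifier-free satisfiability in LIA or LRA.*

**Theorem 5.** *Tameness of a language over LIA, LRA or NRA is decidable. So is coarseness of a language over LIA.*

## 6 Comparing the Classification with Other Work

### 6.1 Relation to Completion and Constraint ASP

The completion theorem of Bartholomew and Lee [2019] allows variables and functions with arguments, so it is not subsumed by Theorem 2. For the ground programs considered here, Theorem 2 removes both tightness and the restriction to plain heads.

Translations of non-tight constraint answer set programs [Dhakal and Lierler, 2026] build on level rankings [Niemelä, 2008]. Their constraint variables are non-intensional, like our parameters. In semantics based on partial functions [Cabalar, 2011; Cabalar *et al.*, 2016; Fandinno *et al.*, 2026], a smaller interpretation may leave a function undefined but cannot give it a different value. The question of which displacements are possible does not arise in either approach.

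### 6.2 Relation to Other Classifications of Logic Programs

Truszczyński [2011] classifies propositional programs by the numbers of literals in their rules. Alviano and Faber [2013] show that any non-convex generalized atom raises the complexity to the second level of the polynomial hierarchy. Their convexity refers to set inclusion, whereas tameness refers to the geometry of values.

Our lower bounds use the saturation method of Eiter and Gottlob [1995]. The case splits that drive it are a variant of non-convexity in the sense of Nelson and Oppen [1979], and of the failure of independence studied by Broxvall *et al.* [2002]. In our setting, all the cases must also hold at one common point.

### 6.3 Relation to Constraint Satisfaction and Presburger Arithmetic

The closest mathematical results classify constraint satisfaction for expansions of linear programming [Bodirsky *et al.*, 2012], for semilinear expansions of addition [Jonsson and Thapper, 2016], and for expansions of integer addition definable without order [Bodirsky *et al.*, 2018].

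Our two scales parallel the two sources of tractability found by Jonsson and Thapper, and step (3) is related to their affine consistency algorithm. We borrow their use of reflection to obtain bounded sets. Our definition of a unit up to sign resembles one in [Bodirsky *et al.*, 2018].

The boundaries are nevertheless different. The set $(-\frac14,\frac14)\cup(\frac34,\frac54)$ together with linear equations makes constraint satisfaction NP-hard, but it is harmless as a head set. A rational half-line is tractable as a constraint but hard as a body set.

Step (3) is also a form of facial reduction [Borwein and Wolkowicz, 1981], and our certificates for NRA follow the idea of Ramana's [1997] dual. Haase [2014] proved that the $\exists^*\forall^*$ fragment of Presburger arithmetic is NEXP-complete. We use his upper bound and his method of storing bits in residues modulo primes between cubes. The new part of Theorem 4 is the determination of exactly which languages fall into each class.

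## 7 Conclusion

For ground nondisjunctive programs over arithmetic languages containing addition, tameness determines whether intensional object constants can be reduced efficiently to SMT, subject to the complexity assumptions stated after Corollary 1. Tame languages support a derivation-based stability test even when values are determined jointly by constraints. The other languages are at least as hard as propositional disjunctive programs, and over the integers they can be provably harder than SMT.

We have not determined the exact complexity of the non-tame languages over NRA. The classification also does not cover intensional functions with arguments from an infinite sort.

## A Proofs

### A.1 Preliminaries

In LRA and NRA, a definable subset of $K$ is a finite union of points and intervals. In LIA, it is eventually periodic in both directions. Hence a definable property of $t$ either holds for $t$ near $\tau$ or fails for $t$ near $\tau$.

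The boundary of a semilinear or semialgebraic subset of a subspace $V$ is nowhere dense in $V$. In particular, such a set is either nowhere dense or has an interior point.

In LIA and LRA, a template evaluated at $(a+v;d)$ is a Boolean combination of congruences and sign conditions on forms

$$b_j(e)+g_j(v),\qquad e=(a,d), \tag{4}$$

where $b_j$ is affine, $g_j$ is linear, and the coefficients are integers. For $t$ near $\infty$, the sign of $b_j(e)+tg_j(v)$ is that of $g_j(v)$ if this is nonzero, and that of $b_j(e)$ otherwise. For $t$ near $0$, the priorities are reversed. For large $n$, a congruence has the same truth value at $a+n!v$ as at $a$.

We call these observations the *sign rule*. A *cell* is a set of vectors $v$ obtained by fixing the sign of every $g_j(v)$. By the sign rule, each cone is a union of cells. Which cells occur depends only on the signs of the $b_j(e)$ and on the congruences that hold at $e$.

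In all three theories, cones contain $0$ and are closed under positive scaling. Taking cones commutes with finite intersections and linear preimages. Conditions (T1)–(T3) pass to linear preimages, and hence to the sets $S_A$.

### A.2 Proof of Theorem 1

**Lemma 1.** *If some state that is not final is unchanged by a step, then $I$ has a witness.*

**Proof.** Let $(Y,V)$ be such a state. If $V=\{0\}$, let $J$ keep the values $a$ and make exactly the members of $Y$ true. A rule of $\Pi^I$ whose body is true in $J$ is applicable, so its head is true in $J$. Thus $J$ is a witness.

Assume $V\ne\{0\}$. We first show that, for a body atom $A$ with $V\not\subseteq C_A$, the set $C_A\cap V$ is nowhere dense in $V$.

Otherwise it has an interior point $u$, which we may scale to lie in $K^n$. Take $x\in V\cap K^n$. For some $s_0$ and all $s\ge s_0$ in $K$, we have $x+su\in C_A$. Hence $a+x+su\in S_A$ by (T3). Applying (T3) again, to the point $a+x+s_0u$ and the direction $u$, gives $a+x\in S_A$. Since $x$ was arbitrary, $V\subseteq C_A$, a contradiction.

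By (T2), the sets $\overline{C_A\cap V}$ in (3) are convex cones. Their intersection spans $V$, so it has nonempty interior in $V$. Choose a nonzero $v$ in this interior, avoiding the boundaries of the sets $C_A\cap V$ and the nowhere dense sets just considered.

Then $v\in C_A$ for every theory head $A$ of an applicable rule, and $v\notin C_A$ for every body atom $A$ with $V\not\subseteq C_A$. For $t$ near $\tau$, let $J$ have the values $a+tv$ and make exactly the members of $Y$ true. It satisfies the head of every applicable rule and falsifies the body of every other rule of $\Pi^I$. So it is a witness. ∎

**Proof of Theorem 1.** We claim that, at each state reached, every witness $J$ makes $Y$ true and has its displacement $v$ in $V$. This holds initially. If it holds at $(Y,V)$, then $J$ satisfies the body of each applicable rule by (T3), and hence its head. For a theory head $A$, condition (T1) gives $v\in C_A$. So the claim holds after the step.

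If the final state is reached, the claim leaves only $J=I$, so there is no witness. Otherwise the process stops at a state that is not final, since each change enlarges $Y$ or lowers $\dim V$. Lemma 1 then gives a witness. ∎

### A.3 Proof of Theorem 2

**LIA and LRA.** The *profile* of $I$ consists of the truth values of the propositional constants and rule bodies, together with the signs of the $b_j(e)$ and the truth values of the congruences in the theory atoms. It has polynomially many bits, each defined by a quantifier-free formula. It determines $\Pi^I$ and, by the sign rule, every $C_A$. We show that the steps can be performed in polynomial time from the profile.

We keep $V$ as an intersection of hyperplanes $g_j=0$, with the $g_j$ taken from the atoms of $\Pi$. Since $L$ is fixed, each atom has boundedly many cells. Linear programming finds those that meet $V$, which decides whether $V\subseteq C_A$.

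For a head $A$, the set $P=\overline{C_A\cap V}$ is a convex finite union of closed polyhedral cones, so it is polyhedral. Its span is the span of a cell of largest dimension in it, and is therefore cut out of $V$ by equations $g_j=0$. Each facet of $P$ is covered by cells of smaller dimension, so it lies in a hyperplane $g_j=0$ that does not contain $P$. Consequently, $P$ is defined in $V$ by those inequalities $\pm g_j\ge0$ that hold on $C_A\cap V$.

The span (3) is now obtained by finding the implicit equalities of a system of such inequalities, again by linear programming. This preserves the form of $V$.

By Theorem 1, a Boolean circuit constructible in polynomial time decides from the profile whether a model is stable. The translation is the conjunction of $\Pi$, read classically, with the definitions of the profile bits and gates and the assertion that the circuit accepts.

**NRA.** For a theory atom $A$, let $\pi_A:\mathbb R^n\to\mathbb R^k$ select its intensional arguments. Then $C_A=\pi_A^{-1}(C'_A)$, where $C'_A$ is the corresponding cone of the template. The number $k$ is bounded.

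Let $h$ be $n$ plus the number of propositional constants. The translation asserts $\Pi$ and describes states $(Y_s,V_s)$ for $0\le s\le h$. Here $Y_0=\emptyset$, and $V_s$ is the common kernel of auxiliary row vectors $m_1,\dots,m_s$. For each $s<h$, it imposes the following conditions on further auxiliary constants.

1. Each theory atom $A$ has a $k\times k$ matrix $M_A$ such that the rows of $M_A\pi_A$ are linear combinations of $m_1,\dots,m_s$. Thus $\pi_AV_s\subseteq\ker M_A$.
2. A rule may be *marked* only if its body is true in $I$, its positive propositional body atoms are in $Y_s$, and $\ker M_A\subseteq C'_A$ for each theory atom $A$ in its positive body. The set $Y_{s+1}$ is $Y_s$ together with the propositional heads of marked rules.
3. Each theory head $A$ has linear functionals $\lambda_A,\mu_A$ on $\mathbb R^k$. They are nonnegative on $C'_A\cap\ker M_A$, and are zero unless $A$ is the head of a marked rule.
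4. The row $\sum_A(\lambda_A+\mu_A)\pi_A$ is a linear combination of $m_1,\dots,m_s$, and $m_{s+1}=\sum_A\lambda_A\pi_A$.

Finally, it requires that $Y_h$ contain all true propositional constants and that each unit vector be a linear combination of $m_1,\dots,m_h$.

The coefficients of all linear combinations are auxiliary constants. Each condition that mentions $C'_A$ is a first-order statement about boundedly many reals. By Tarski's quantifier elimination, it is equivalent to a fixed quantifier-free formula. The translation can therefore be built in polynomial time.

Suppose it is satisfied. As in Theorem 1, we show by induction that every witness makes $Y_s$ true and has its displacement $v$ in $V_s$. By (T3), the witness satisfies the heads of the marked rules. By (T1), all numbers $\lambda_A\pi_Av$ and $\mu_A\pi_Av$ are then nonnegative. Their sum is zero, so $m_{s+1}v=0$. Since the last state is final, $I$ is stable.

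Conversely, let $I$ be stable. At each stage, choose $\ker M_A=\pi_AV_s$ and mark the applicable rules. It suffices to make progress whenever the state is not final. If $Y_s$ does not grow, then by Lemma 1 the span (3) is smaller than $V_s$. For the theory heads of the marked rules, put $P_A=\overline{C'_A\cap\pi_AV_s}$. The preimage of $P_A$ in $V_s$ is $\overline{C_A\cap V_s}$.

- If some $P_A$ does not span $\pi_AV_s$, take $\lambda_A=-\mu_A$ vanishing on $P_A$ but not on $\pi_AV_s$. Set the other functionals to zero.
- Otherwise, the product of the interiors of the $P_A$ is a nonempty open convex cone in $\prod_A\pi_AV_s$. It misses the subspace $\{(\pi_Av)_A:v\in V_s\}$, since (3) is smaller than $V_s$. Separation gives functionals $\nu_A$ on $\pi_AV_s$, not all zero, that are nonnegative on $P_A$ and satisfy $\sum_A\nu_A\pi_A=0$ on $V_s$. Extend them to $\mathbb R^k$. Use one nonzero $\nu_A$ as $\lambda_A$ and each of the others as $\mu_A$, and set the remaining functionals to zero.

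In both cases $\dim V_{s+1}<\dim V_s$. So the final state is reached within $h$ stages. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

For NRA, we work in this subsection over the real algebraic numbers. Tameness and the existence of a stable model are first-order statements, so they are unaffected. In each theory, a constraint can now fix a parameter to any given element of $K$.

**Saturated programs.** The programs that we construct have *outer* and *inner* propositional constants. Each outer constant $p$ has the rule $p\leftarrow\neg\neg p$ and otherwise occurs only under negation. One inner constant is called $w$. Each intensional object constant $c$ has its own parameter $d_c$, and constraints specify the values of the parameters. We include

$$\bot\leftarrow\neg w,\qquad q\leftarrow w,\qquad c=d_c\leftarrow w$$

for all inner $q$ and all $c$. In every other rule, the head and the positive body will be true when all inner constants are true and each $c$ equals $d_c$.

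A model is thus determined by the outer constants and the parameters. A witness agrees with it on these, and must make $w$ false, since otherwise it would equal the model. A witness is therefore just a choice of displacements and inner constants, with $w$ false, that satisfies the reduct of the other rules.

We write these rules in terms of displacements, which we call *unknowns*. A fact $c=d_c$ gives $c$ displacement zero. As in Remark 1, facts can define a constant whose displacement is any given linear form in the unknowns, with coefficients in $K$. For NRA, this uses the template $x_1=y\times x_2$. By adding a constant of displacement zero, we can give it any desired value in the model.

Let $g$ be a linear map with coefficients in $K$. It follows that the condition $g(v)\in S-a$, where $a\in S$, can be used as a head if $S$ is a head set, and in a body if $S$ is a body set. In particular, homogeneous linear equations can be used in both places.

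Call a set of the body kind *testable*, and a finite intersection of sets of the head kind *enforceable*. All these sets contain $0$. Both classes are closed under linear preimages and under translations $E\mapsto E-s$ with $s\in E$.

A *fork* consists of an enforceable set $E$ and testable sets $T_1,\dots,T_m$ that cover $E$, although none of them contains $E$.

**Lemma 2.** *If $L$ has a fork, then $\mathrm{Stable}(L)$ is $\Sigma_2^P$-hard.*

**Proof.** Take a fork with $m$ minimal. With fresh unknowns $v$, the rules

$$v\in E,\qquad q\leftarrow v\in T_1,\qquad \bar q\leftarrow v\in T_i\quad(2\le i\le m) \tag{5}$$

force at least one of $q,\bar q$ to be true. Either can be the only true one, because $E$ has a point outside $T_1$ and a point outside $T_2\cup\dots\cup T_m$.

Given $\exists\mathbf p\forall\mathbf q\,\psi$ with $\psi$ in disjunctive normal form, make $\mathbf p$ outer and use a copy of (5) for each member of $\mathbf q$. For each disjunct, add a rule deriving $w$ from it. In this rule, $\bar q$ replaces $\neg q$, and the outer literals are placed under double negation. A model has a witness iff some values of $\mathbf q$ falsify $\psi$. ∎

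**Lemma 3.** *If $L$ has no fork, then (T1) and (T3) hold at a common scale.*

**Proof.** We will use the following construction twice. Let $Z\subseteq K$ be enforceable, with $0,1\in Z$. The set $Z^{[k]}$ of vectors in $K^k$ all of whose subset sums lie in $Z$ is enforceable, and it contains the unit vectors. If every vector in it has a zero coordinate, then it forms a fork with the sets $\{x: x_i=0\}$.

Note also that a failure of (T1) at $\tau$ gives an enforceable subset of $K$ that contains $0$ and $1$ but no $t$ near $\tau$.

*Case 1: LIA.* Suppose (T3) fails. Restricting to a line and translating, we obtain a testable $T\neq\mathbb Z$ that contains $N\mathbb N$ for some $N>0$. Among $N+1$ integers, two are congruent modulo $N$. So the sets $\{x: x_i-x_j\in T\}$ with $i\ne j$ cover $\mathbb Z^{N+1}$, and they form a fork.

Suppose (T1) fails. For some $N$, there is an enforceable $T\ni0,1$ containing only finitely many positive multiples of $N$. If $T$ contains no negative multiple of $N$, put $Z=T$. If it contains one, say $-s$, then $T'=\{t:-st\in T\}$ contains $0,1$ and is bounded below. In that case put $Z=T'\cap(1-T')$.

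In either case, $Z$ contains only finitely many multiples of $N$. A long vector without zero coordinates has many coordinates with the same sign and the same residue modulo $N$. Sums of $N,2N,\dots$ of these are distinct multiples of $N$. Thus $Z^{[k]}$ gives a fork for large $k$.

*Case 2: LRA or NRA.* If (T3) fails at $\infty$, there is a testable $T\ne K$ containing $[0,\infty)$. Then $T$ and $-T$ form a fork with $K$. So (T3) holds at $\infty$, and we are done unless (T1) fails at $\infty$.

Assume that it fails. Some enforceable $T\ni 0,1$ is bounded above. Then $E=T\cap(1-T)$ is enforceable, bounded, and contains $0,1$. We show that (T1) and (T3) hold at $0$.

If (T1) fails at $0$, take an enforceable $T'\ni0,1$ that omits all small positive numbers. If $T'$ has a negative element $-s$, intersect it with $\{t:-st\in T'\}$. Now $0$ is isolated in the bounded set $Z=E\cap T'$. If a vector in $Z^{[k]}$ has no zero coordinate, half of its coordinates have the same sign. For large $k$, their sum lies outside $Z$. So we have a fork.

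Hence (T1) holds at $0$, and $E$ contains an interval. After a translation, $(-\delta,\delta)\subseteq E\subseteq[-M,M]$.

If (T3) fails at $0$, the restriction of some body set to a line contains an interval but is not the whole line. Take a finite endpoint of a maximal open interval in it. By an affine change of coordinate, move that endpoint to $\delta/2$ and stretch the interval over $[-M,\delta/2)$. The resulting set $T''$ is testable and omits a point of $(-\delta,\delta)$. Then $T''$ and $-T''$ form a fork with $E$. ∎

**Lemma 4.** *If (T1) holds and (T2) fails at $\tau$, then $\mathrm{Stable}(L)$ is $\Sigma_2^P$-hard.*

**Proof.** Some cone of a head set omits an open subsegment between two of its points. Taking a linear preimage, we obtain an enforceable subset of $K^2$ whose cone $D$ at $0$ contains $(1,0)$ and $(0,1)$. Moreover, some point $(z_1,z_2)$ with $z_1,z_2>0$ lies outside $\overline D$.

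For $x,y\in D$, the set $D_{x,y}=\{(s,t):sx+ty\in D\}$ is again the cone of an enforceable set (in LIA, clear denominators). It also contains $(1,0)$ and $(0,1)$.

We claim that for all $\sigma,\sigma'\in\{1,-1\}$ there are $x,y\in D$ with $\sigma x+\sigma'y\notin\overline D$. If $\sigma=\sigma'=1$, or if $-D\subseteq\overline D$, choose $x,y\in D$ sufficiently close to $(\sigma z_1,0)$ and $(0,\sigma'z_2)$. Otherwise some $r\in D$ has $-r\notin\overline D$, and one of the pairs $(r,0)$, $(0,r)$ serves as $(x,y)$.

Thus in each open quadrant, some $D_{x,y}$ omits an open sector. Rescaling $x$ moves this sector within its quadrant. Finitely many such sectors cover all points with $st\ne0$ and $1/5\le|s/t|\le5$. Let $E$ be the intersection of the corresponding enforceable sets. It has two properties:

- $E$ contains $(z,0)$ and $(0,z)$ for $z$ near $\tau$.
- If $(s,t)\in E$ and $z=s+t\ne0$, then $s/z$ is at distance less than $1/4$ from $0$ or from $1$.

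The second property holds because (T1) puts $E$ inside its cone, so that $|s|<|t|/5$ or $|t|<|s|/5$.

Consider a set of constraints "exactly one of three Boolean variables is true," with some variables designated as outer. It is $\Sigma_2^P$-hard to decide whether some assignment to the outer variables has no satisfying extension. This is because every clause is existentially definable from such constraints [Schaefer, 1978].

Use one unknown $z$ and the rule $w\leftarrow z=0$. For each variable $i$, add the facts $(s_i,t_i)\in E$ and $s_i+t_i=z$. For each constraint on $i,j,k$, add the fact $s_i+s_j+s_k=z$. For each outer variable, add $t_i=0\leftarrow\neg\neg p_i$ and $s_i=0\leftarrow\neg p_i$.

A satisfying extension gives a witness with $z$ near $\tau$ and all $s_i\in\{0,z\}$. Conversely, a witness has $z\ne0$. Rounding the numbers $s_i/z$ changes each sum of three by less than $3/4$, so it gives a satisfying extension. ∎

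**Proof of Theorem 3.** If $L$ has a fork, Lemma 2 applies. Otherwise Lemma 3 gives a scale at which (T1) and (T3) hold. Since $L$ is not tame, (T2) fails there, and Lemma 4 applies.

It remains to make a saturated program tight. Replace each inner constant $q$ by an atom $c_q=d_{c_q}$, where $c_q$ is new. Then replace each intensional object constant $c$ in positive bodies by a copy $c'$. Add the facts $c+o=c'$, where $o$ is fixed to zero by a fact. Reading $q$ as "$c_q$ has displacement zero" shows that the existence of a witness is unchanged. Every edge of the dependency graph now leads from an original constant to a copy, so the graph is acyclic. ∎

**Proof of Corollary 1.** A quantifier-free formula $F$ over parameters is satisfiable iff the tight program $\bot\leftarrow\neg F$ has a stable model. Together with Theorem 2, this settles the tame cases.

For any program, the existence of a stable model is expressed by an $\exists^*\forall^*$ sentence of polynomial size. Deciding such sentences of LRA is in $\Sigma_2^P$ [Sontag, 1985]. Theorem 3 gives the lower bounds. ∎

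### A.5 Proofs of Theorem 4 and Corollary 2

Let $N$ be a common multiple of the moduli in the templates of $L$.

We use the following standard decomposition [Schrijver, 1986, Chapter 17]. Every integer point of a rational polyhedron $Q$ in dimension $k$ can be written as $z_0+\sum_{i\le k}\mu_ip_i$ with $\mu_i\in\mathbb N$. Here $z_0$ and the $p_i$ are integer vectors whose bit length is polynomial in the description of $Q$, and $z_0+\sum_i\mathbb Np_i\subseteq Q$. By a change of variables, the same holds when residues modulo $N$ are prescribed.

**Lemma 5.** *If $L$ is coarse, then $\mathrm{Stable}(L)$ is in $\Sigma_2^P$.*

**Proof.** The existence of a witness for a given model is in NP. It therefore suffices to show that a program $\Pi$ with a stable model $I$ has one of polynomial bit length.

Let $e$ list the values of all object constants in $I$. Let $b_j(e)+g_j(v)$, for $j\le\ell$, be the forms (4) in the heads and positive bodies of $\Pi$. Let $\Gamma=2^{\mathrm{poly}(|\Pi|)}$ be a bound to be fixed below. By the pigeonhole principle, there is $\Theta\in\{1,\Gamma,\dots,\Gamma^\ell\}$ such that no $|b_j(e)|$ lies in $(\Theta,\Gamma\Theta]$. Call $j$ *small* if $|b_j(e)|\le\Theta$, and *large* otherwise.

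Choose $e'$ such that

- $e'\equiv e\pmod N$, and $e'$ gives every arithmetic atom of $\Pi$ the same truth value as $e$;
- $b_j(e')=b_j(e)$ for small $j$;
- $b_j(e')$ has the sign of $b_j(e)$, and $|b_j(e')|>\Gamma\Theta$, for large $j$.

These conditions form a satisfiable quantifier-free formula of polynomial size, so $e'$ can be chosen of polynomial bit length. With the propositional part of $I$, it gives a model $I'$ that has the same reduct.

Suppose $I'$ has a witness with displacement $v'$. Call the move relation of a head or positive body atom of $\Pi$ *active* if it contains $(e',v')$. We will find $v$, nonzero if $v'$ is nonzero, such that $(e,v)$ lies in every active relation. With the same propositional part, $v$ then gives a witness for $I$, a contradiction.

Under (C1), take $v=(\rho+n!)v'$ for large $n$. The pair $(e',v)$ lies in the active relations. By the sign rule, so does $(e,v)$.

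Assume (C2) or (C3). Let $Q$ consist of the integer points congruent to $(e',v')$ modulo $N$ at which every $b_j$, every $b_j+g_j$, and every coordinate of the displacement has the same sign as at $(e',v')$. Then $Q$ is contained in every active relation. Decompose $(e',v')=z_0+\sum\mu_ip_i$ in $Q$. The bounds on $z_0$ and the $p_i$ do not depend on $\Gamma$.

Since $Q$ fixes the sign of $b_j$, adding $p_i$ never decreases $|b_j|$. Hence $\mu_i\le\Theta$ whenever $p_i$ changes some $b_j$ with $j$ small. Add all such terms $\mu_ip_i$ to $z_0$, obtaining $(e_1,v_1)$. Let $(\varepsilon,r)$ be the sum of the remaining $p_i$. Then $(e_1+t\varepsilon,\ v_1+tr)\in Q$ for all $t\in\mathbb N$.

Let $n_0$ be the least positive multiple of $N$ exceeding every $|b_j(e_1)+g_j(v_1)|$. The numbers

$$|b_j(e_1)|,\qquad |g_j(v_1)|,\qquad |g_j(v_1+n_0r)|$$

are at most $\Theta\cdot2^{\mathrm{poly}(|\Pi|)}$, with a polynomial independent of $\Gamma$. We fix $\Gamma$ so that they are less than $\Gamma\Theta$.

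For small $j$, we have $b_j(e_1+t\varepsilon)=b_j(e)$ for all $t$. For large $j$, we have $|b_j(e_1)|<|b_j(e')|$, so some remaining $p_i$ changes $b_j$. Thus $b_j(e_1+t\varepsilon)$ tends to infinity with the sign of $b_j(e)$.

Consider the point $(e_1+m!\varepsilon,\ v_1+n!r)$.

- Under (C2), it lies in the active relations for $m\gg n\gg0$. It has the same signs and residues as $(e,\ v_1+n_0r)$. Indeed, for large $j$ the term $b_j$ determines the sign at both points, and for small $j$ the signs agree by the choice of $n_0$.
- Under (C3), it lies in the active relations for $n\gg m\gg0$. It has the same signs and residues as $(e,\ v_1+n!r)$ for large $n$. Indeed, $g_j(r)$ determines the sign at both points when it is nonzero. When it is zero, the two values coincide for small $j$, and $b_j$ determines the sign for large $j$.

In each case we have found the required $v$. ∎

A saturated program can require a witness to satisfy $(e,g(v))\in W$ for any move relation $W$, provided that $e$ satisfies the template. For a head template we use a fact. For a body template we use a rule with head $w$. In particular, we can require an unknown to be nonzero.

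**Lemma 6.** *If $L$ is not coarse, there are an integer $\kappa>0$ and a fixed set of rules, with a parameter $m\in\mathbb N$ and unknowns $u,t$, that force $|u|=1$ and $|t|=1+\kappa m$ and that permit $u=1$, $t=1+\kappa m$.*

**Proof.** *Step 1: a unit.* For each $\rho<N$, the failure of (C1) gives a set $\{u:(e,uv)\in W\}$ that contains $1$ and omits all large $u\equiv\rho\pmod N$. Intersect these sets and remove $0$. The result $T$ contains $1$ and is bounded above.

If $T$ has a negative element $-s$, intersect it with $\{u:-su\in T\}$. Now $T$ is finite. Let $s'$ be an element of $T$ of largest absolute value. Then $U=\{u:s'u\in T\}$ satisfies $1\in U\subseteq\{1,-1\}$.

If some move relation contains a pair $(e,v)$ but not $(e,-v)$, one more intersection makes $U=\{1\}$. We require $u\in U$. Thus $u=-1$ is possible only if all move relations are symmetric under $v\mapsto-v$.

*Step 2: finite sets that move to infinity.* A *family* is a finite intersection $X$ of sets

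$$\{(m,t)\in\mathbb N\times\mathbb Z:(e+m\varepsilon,\ v+tr)\in W\}.$$

Write $X_m=\{t:(m,t)\in X\}$. Families are closed under affine substitutions for $t$ with integer coefficients, and for $m$ with natural coefficients.

Suppose every $X_m$ is nonempty. Then constraints can tie the values in the model to $e+m\varepsilon$, and we can require $(e+m\varepsilon,\ uv+tr)\in W$ for each set in the intersection. By Step 1, this requires exactly $ut\in X_m$.

Intersect the families given by the failures of (C2) and (C3), and substitute $(Nm,Nt)$ for $(m,t)$. The resulting family $X$ is defined by linear inequalities alone. For a sufficiently large integer $\gamma$, it contains $(m,m)$ for all $m\ge\gamma$. Moreover, each of the four regions

$$P_\pm=\{(m,t):\gamma\le\pm t\le m/\gamma\},\qquad F_\pm=\{(m,t): m\ge\gamma,\ \pm t\ge\gamma m\}$$

is contained in $X$ or disjoint from it, since every defining form has constant sign there. The failure of (C2) excludes $P_+$, and the failure of (C3) excludes $F_+$. We exclude the other two regions as follows.

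- If $F_-\subseteq X$, intersect $X$ with $\{(m,t):(\gamma,-t)\in X\}$. This keeps $(m,m)$ for $m\ge\gamma^2$ and removes all points with $t\le-\gamma^2$.
- If $F_-$ is excluded but $P_-\subseteq X$, intersect $X$ with $\{(m,t):(\gamma^2m,-t)\in X\}$. The substitution maps $(m,m)$ into $P_-$ for $m\ge\gamma$, and maps $P_-$ into $P_+$. So it keeps these diagonal points and removes $P_-$.

After increasing $\gamma$, the family contains $(m,m)$ for $m\ge\gamma$ and excludes all four regions. Substitute $(2\gamma m+\gamma,\ 2\gamma t+\gamma)$ for $(m,t)$, noting that $|2\gamma t+\gamma|\ge\gamma$ for all integers $t$. Now every $X_m$ is finite and nonempty, and the least absolute value in $X_m$ tends to infinity.

*Step 3: an exact value.* Let $f(m)$ and $h(m)$ be the elements of $X_m$ of largest and least absolute value, with ties resolved in favor of the positive one. These functions are Presburger definable, so both are affine on some arithmetic progression. Substituting a sufficiently late part of that progression for $m$, we obtain

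$$f(m)=f_0+f_1m,\qquad h(m)=h_0+h_1m,$$

with integer coefficients satisfying $f_0f_1>0$ and $h_0h_1>0$.

Put $\kappa=|f_1h_1|$ and $D=1+\kappa m$. Then $f(|f_0h_1|m)=f_0D$ and $h(|h_0f_1|m)=h_0D$. The conditions

$$f_0t\in X_{|f_0h_1|m},\qquad h_0t\in X_{|h_0f_1|m}$$

define a family, and they hold for $t=D$. The first implies $|t|\le D$, and the second implies $|t|\ge D$. Imposing this family as in Step 2 proves the lemma. ∎

**Lemma 7.** *If $L$ is not coarse, then $\mathrm{Stable}(L)$ is NEXP-hard.*

**Proof.** Since (C1) fails, so does (T1) or (T3). By Lemma 3, $L$ has a fork. The rules (5), together with $w\leftarrow q\wedge\bar q$, let a witness choose a bit.

Any Boolean circuit can be evaluated on such bits by rules, using two inner constants per gate. We reject a choice by deriving $w$. We can also multiply an unknown $z$ by a number with chosen bits $q_k$. The product is $\sum_k2^kz_k$, where

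$$z_k=z\leftarrow q_k,\qquad z_k=0\leftarrow\bar q_k.$$

We reduce from Succinct 3SAT, which is NEXP-complete [Papadimitriou, 1994, Chapter 20]. An instance is a circuit that computes the three literals of a clause from its index.

For every sufficiently large $i$, there is a prime between $i^3$ and $(i+1)^3$ [Ingham, 1937]. Number the variables of the instance starting from a constant that exceeds both this threshold and $\kappa$. Say that the primes between $i^3$ and $(i+1)^3$ *represent* variable $i$. A prime declares its variable true if it divides $D=1+\kappa m$, and false otherwise.

The saturated program leaves $m\in\mathbb N$ free and includes the rules of Lemma 6. A witness chooses a clause index and numbers $p_j,r_j$ for $j=1,2,3$, all with polynomially many bits. A circuit rejects the choice unless, for each $j$,

- $p_j$ is a prime that represents the variable of the $j$-th literal,
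- $0\le r_j<p_j$, and
- $r_j=0$ iff that literal is negative.

This circuit can be built in polynomial time, since primality is in P [Agrawal *et al.*, 2004]. Finally, we require $t=p_jz_j+r_ju$, with new unknowns $z_j$.

These equations imply that $r_j=0$ iff $p_j$ divides $D$. They can be satisfied with $u=1$, $t=D$ and $r_j=D\bmod p_j$. So a witness exists iff some clause is falsified by the declarations of three primes representing its variables.

If the instance has a satisfying assignment, the Chinese remainder theorem gives an $m$ for which every representing prime declares the assigned value. This uses that all these primes exceed $\kappa$. The corresponding model is stable.

Conversely, given a stable model, choose one representing prime for each variable. Their declarations satisfy every clause. ∎

**Proof of Theorem 4.** Part (a) follows from Theorem 2 as in the proof of Corollary 1. Part (b) follows from Theorem 3 and Lemma 5. For part (c), Lemma 7 gives hardness, and deciding $\exists^*\forall^*$ sentences of Presburger arithmetic is in NEXP [Haase, 2014]. The programs of Lemma 7 are saturated, so they can be made tight as in the proof of Theorem 3. ∎

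**Proof of Corollary 2.** By Example 2 and Theorem 4, the problem is NEXP-hard. A reduction would put it in NP. But $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem. ∎

### A.6 Proof of Theorem 5

For NRA, conditions (T1)–(T3) are first-order sentences about the reals, so they are decidable.

For LIA and LRA, we express the conditions by sentences of the same decidable theory. By the sign rule, the statement $\Phi(a,v)$ that $a+tv\in S$ for $t$ near $\tau$ is definable, uniformly in the parameters of $S$. This expresses (T1).

Condition (T3) is equivalent to

$$\forall a\,v\ \big(\Phi(a,v)\rightarrow a\in S\wedge\Phi(a+v,v)\wedge\Phi(a-v,v)\big).$$

This sentence clearly follows from (T3). The converse follows by induction for LIA, and by rescaling $v$ for LRA.

Condition (T2) fails iff some cone of a head set contains vectors $v,v'\in K^k$ but not $v+v'$, where every $g_j$ that vanishes at $v+v'$ also vanishes at $v$. In that situation, the signs are constant near the midpoint of the segment, so a subsegment is omitted. Conversely, choose a point of an omitted subsegment at which only those $g_j$ vanish that vanish on the whole segment. Rescaling the two endpoints gives $v$ and $v'$.

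Finally, only $\rho<N$ matters in (C1). In all of (C1)–(C3), the eventual signs are given by lexicographic comparisons of linear forms, and the factorial terms do not affect congruences. So these conditions are Presburger sentences. ∎
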